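\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\sph}{\mathbb{S}^{m-1}}
\newcommand{\Co}{\operatorname{Co}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}

\title{On the Exact Threshold for Convexity of\\ Level-sets of Probability Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

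\begin{abstract}
A chance constraint asks a random inequality system to hold with probability at least $p$. Its feasible set is often convex once $p$ exceeds a threshold. Laguel, van Ackooij, Malick and Ramalho obtained such a threshold for nonlinear systems with elliptical noise, under generalized concavity assumptions, and raised the question of lowering it. We determine the smallest threshold valid under assumptions of this kind, for an arbitrary smooth density, and construct a counterexample at every lower level. For elliptical laws it is strictly smaller than their general bound. Below the threshold, we bound the loss of safety caused by convexifying the feasible set. For Gaussian noise in dimension $m$, exact convexity requires $\log\frac1{1-p}$ to be at least about $m/2$, whereas the worst relative increase in risk tends to zero precisely when $\log\frac1{1-p}\gg\sqrt m$. The examples include a necessary and sufficient condition for the convexity of joint linear constraints with at least $3m$ rows.
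\end{abstract}

\section{Introduction}

\subsection{Chance constraints and convexity thresholds}\label{sec:intro}

Let $X$ be a convex subset of a real vector space, $\xi$ a random vector in $\RR^m$ with $m\ge2$, and $g:X\times\RR^m\to\RR^k$ a map. We write
\[
K(x)=\{z: g(x,z)\le0\},\qquad \phi(x)=\PP[\xi\in K(x)],\qquad M(p)=\{x\in X:\phi(x)\ge p\},
\]
and ask for which safety levels $p$ the feasible set $M(p)$ is convex.

By Pr\'ekopa's theorem \cite{Pre}, every level will do if $\xi$ is log-concave and $g$ is jointly quasi-convex. Bilinear constraints already fall outside this result. A single Gaussian bilinear inequality gives a convex set for $p\ge1/2$ \cite{Kat}. Convexity for all large $p$, called \emph{eventual convexity}, was established for separable systems in \cite{HS08,HS11,vA}, and for non-separable systems with elliptical noise by van Ackooij and Malick \cite{vAM}.

Our starting point is the extension of the last result by Laguel, van Ackooij, Malick and Ramalho \cite[Theorem 11]{LAMR}. After an affine change of variables, an elliptical vector is \emph{spherical}: $\xi=R\zeta$, where $\zeta$ is uniform on $\sph$ and independent of the radius $R$. Denote by $f_R$ and $F_R$ the density and distribution function of $R$. Let $g$ be continuous and convex in $x$, and let the sets $K(x)$ be star-shaped about $0$. Put
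\[
\rho(x,v)=\sup\{r\ge0: rv\in K(x)\},\qquad v\in\sph,
\]
and define $\rho^{\rm co}$ in the same way from the convex hull $\Co K(x)$. The assumptions of \cite{LAMR} are:
\begin{itemize}
\item[(a)] for some $t^*>0$, a convex set $C$ contains all $x$ such that $\rho(x,\cdot)\ge t^*$;
\item[(b)] for each $v$ there is a continuous, strictly increasing $G_v$ such that $G_v\circ\rho(\cdot,v)$ is continuous and concave on $C$, and $F_R\circ G_v^{-1}$ is concave on $G_v(\rho(C,v))$;
\item[(c)] $\rho^{\rm co}\le\delta\rho$ on $M(p_0)\times\sph$, for some $\delta>0$ and $p_0\ge1/2$.
\end{itemize}
(A decreasing $G_v$ can be replaced by $-G_v$.) The conclusion is that, for any $d\in(0,1)$, the set $M(p)$ is convex when $p\ge\max\{p_0,\bar p(d)\}$, where\footnote{In the notation of \cite{LAMR}, our $\delta$ is $\delta^{\tt nd}$, our $d$ is $\delta(q)$, and $\PP[\zeta_1>d]=\frac12-q$.}
\begin{equation}\label{eq:old}
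\bar p(d)=1-\PP[\zeta_1>d]\;\PP[R>\delta t^*/d].
\end{equation}
In the centred Gaussian case with convex $K(x)$, the better value $\Phi(t^*)$ is available, where $\Phi$ is the standard normal distribution function; see \cite{vAM} and \cite[Section 4.1]{LAMR}.

These thresholds deteriorate with $m$, and numerical plots suggest convexity at much lower levels. Narrowing this gap is the question with which \cite{LAMR} ends. Later work treats linear rows coupled by a copula \cite{NLL,ZL25} and separable systems with skewed marginals \cite{ZL26}. The ``best thresholds'' of Zhang and Lisser \cite{ZL25} are optimal for the generalized concavity of an auxiliary function attached to one row. As they point out, the feasible set may remain convex below them.

\subsection{Ideas, contributions, and outline}

We attach to the density of $\xi$ and to the transforms $G_v$ an open set $B\subset\RR^m$, the \emph{critical region}. It consists of the points at which the probability carried by a ray, as a function of the transformed radius, has positive second derivative. If the safety level forces $K(x)$ to contain $B$, then $\phi$ is concave on $M(p)$. This half of the argument refines that of \cite{HS08,vAM,LAMR}. If instead the boundary of $K(x)$ can meet $B$, we move it only inside $B$, in two independent ways. Then $\phi$ is strictly convex in two variables, and $M(p)$ is not convex. This failure is confined to $B$, and spherical isoperimetry lets us bound its size.

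Our contributions are the following.
\begin{itemize}
\item We find the exact threshold $p^*$ for any smooth density, any smooth transforms $G_v$ and any distortion $\delta$ (Theorem~\ref{thm:main}). No symmetry is required, and the sets $K(x)$ may be star-shaped about a point other than the mean. For positive densities, $p^*<1$ if and only if $B$ is bounded.

\item Under (a)--(c), we replace \eqref{eq:old} by $\PP[\xi_1\le\delta t^*]$. This is strictly smaller whenever it is less than $1$, and it is optimal (Corollary~\ref{cor:ell}).

\item For elliptical laws and every $p>1/2$, we place an explicit convex set between $M(p)$ and $M(p-\Delta(p))$. The loss $\Delta(p)$ does not depend on $g$ and vanishes for $p\ge p^*$ (Theorem~\ref{thm:below}).

\item For $\xi\sim\mathcal N(\mu,\Sigma)$, $b>0$ and $k\ge3m$, the set $\{A\in\RR^{k\times m}:\PP[A\xi\le b]\ge p\}$ is convex if and only if $p\ge\Phi\big(\gamma/2+\sqrt{m+1+\gamma^2/4}\big)$, where $\gamma^2=\mu^{\sf T}\Sigma^{-1}\mu$ (Proposition~\ref{prop:lin}).

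\item For Gaussian noise and risk $\eps=1-p\to0$, convexification multiplies the risk by $1+o(1)$ in the worst case if and only if $\log(1/\eps)/\sqrt m\to\infty$. We also find the exact exponential rate of the error for $\sqrt m\ll\log(1/\eps)\ll m$ (Theorem~\ref{thm:gauss}).
\end{itemize}

Section~\ref{sec:tools} collects the tools, Section~\ref{sec:main} proves the general theorems, and Section~\ref{sec:ex} applies them.

\subsection{Discussion on scope}

The threshold $p^*$ is optimal for the class of models described by the assumptions. An individual model may be convex at lower levels, but a proof of this must use more of its structure. Proposition~\ref{prop:lin} shows that bilinearity is not enough. Theorems~\ref{thm:below} and~\ref{thm:gauss} give one reason why nonconvexity is hard to observe: over a wide range of levels below $p^*$, it affects only a very small fraction of the risk. We do not revisit the results of \cite{LAMR} on separable constraints and copulas.

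\section{Generalized concavity along rays, critical regions, and half-spaces}\label{sec:tools}

Unless stated otherwise, $\xi$ has a density $f$ that is continuously differentiable on $\RR^m\setminus\{0\}$. The origin has no probabilistic meaning, so any point can be brought there by a translation.

\subsection{Admissible models}

A \emph{transform} is a $C^2$ function $(r,v)\mapsto G_v(r)$ on $(0,\infty)\times\sph$ with $G_v'>0$. We set $G_v(\infty)=\lim_{r\to\infty}G_v(r)\in(-\infty,\infty]$.

\begin{definition}[Admissible model]
Let $G$ be a transform and $\delta\ge1$. A pair $(X,g)$ is \emph{$(G,\delta)$-admissible} if
\begin{itemize}
\item[(H1)] each $K(x)$ is closed, star-shaped about $0$, and contains a neighbourhood of $0$;
\item[(H2)] $x\mapsto G_v(\rho(x,v))$ is concave on $X$ for each $v\in\sph$;
\item[(H3)] $\Co K(x)\subset\delta K(x)$ for each $x\in X$.
\end{itemize}
For $G_v(r)=r^\alpha/\alpha$ (or $\log r$ if $\alpha=0$), we say \emph{$(\alpha,\delta)$-admissible}.
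\end{definition}

The case $\delta=1$ is that of convex sets $K(x)$.

\begin{example}[Gauge constraints]\label{ex:gauge}
Let $g(x,z)=N_x(z)-1$, where $N_x(z)$ is real-valued, convex in $x$, and convex and positively homogeneous in $z$. Then $1/\rho(x,v)=(N_x(v))_+$ is convex in $x$, and so are its powers of order at least $1$. Hence the model is $(\alpha,1)$-admissible for every $\alpha\le-1$.
\end{example}

Under (H1), polar coordinates give
\begin{equation}\label{eq:polar}
\phi(x)=\int_{\sph}F_v(\rho(x,v))\,dv,\qquad F_v(r)=\int_0^r s^{m-1}f(sv)\,ds,
\end{equation}
where $dv$ is surface measure. We ignore the null set of directions for which $F_v(\infty)=\infty$. The next lemma is the composition principle of \cite{HS08,LAMR}.

\begin{lemma}[Concavity along a ray]\label{lem:ray}
Assume \textup{(H1)} and \textup{(H2)}. Fix $v\in\sph$ and $x_0,x_1\in X$, and let $r_0=\min_i\rho(x_i,v)$. Let $F:(0,\infty]\to\RR$ be continuous, nondecreasing and $C^1$ on $(0,\infty)$, with $F'/G_v'$ nonincreasing on $(r_0,\infty)$. Then, for $\lambda\in(0,1)$ and $x_\lambda=(1-\lambda)x_0+\lambda x_1$,
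\[
F(\rho(x_\lambda,v))\ge(1-\lambda)F(\rho(x_0,v))+\lambda F(\rho(x_1,v)).
\]
\end{lemma}

\begin{proof}
If some $G_v(\rho(x_i,v))$ is infinite, then $\rho(x_\lambda,v)=\infty$ and the claim is clear. Otherwise apply $F\circ G_v^{-1}$ to the inequality given by (H2). This function is nondecreasing. It is concave on $G_v([r_0,\infty])\cap\RR$, since its derivative is $(F'/G_v')\circ G_v^{-1}$.
\end{proof}

\subsection{Study of the critical region}

\begin{definition}[Critical region and threshold]
Put $w_v(r)=r^{m-1}f(rv)/G_v'(r)$. The \emph{critical region} is
\[
B=\{rv:\ r>0,\ v\in\sph,\ w_v'(r)>0\}.
\]
With the convention $\sup\emptyset=0$, the associated \emph{threshold} is
\begin{equation}\label{eq:pstar}
p^*=\sup\Big\{\PP\big[\ip u\xi\le\delta\ip uz\big]:\ z\in B,\ u\in\RR^m,\ \ip uz>0\Big\}.
\end{equation}
\end{definition}

The set $B$ is open. Moreover $f>0$ on $B$, because the derivative of the nonnegative function $w_v$ vanishes at its zeros. For the power transform of order $\alpha$,
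\begin{equation}\label{eq:Balpha}
B=\{z\ne0:\ (m-\alpha)f(z)+\ip z{\nabla f(z)}>0\}.
\end{equation}

\begin{example}[Gaussian law with arbitrary mean]\label{ex:gauss}
Let $\xi\sim\mathcal N(\mu,\Sigma)$ with $\Sigma$ positive definite, $\alpha<m$ and $\delta=1$. Put $\gamma=(\mu^{\sf T}\Sigma^{-1}\mu)^{1/2}$. By \eqref{eq:Balpha}, $p^*$ is invariant under linear changes of variables, so we may take $\Sigma=I$. Then $B\cup\{0\}$ is the open ball of centre $\mu/2$ and radius $\varrho=\sqrt{m-\alpha+\gamma^2/4}$. For a unit vector $u$, the supremum over $z$ in \eqref{eq:pstar} is $\Phi(\varrho-\ip u\mu/2)$. Therefore
\[
p^*=\Phi\Big(\frac\gamma2+\sqrt{m-\alpha+\frac{\gamma^2}4}\Big).
\]
\end{example}

The following lemma produces the counterexamples below $p^*$.

\begin{lemma}[Obstruction to convexity]\label{lem:obs}
Let $X\subset\RR^2$ be open and convex, let $\bar x\in X$, and assume \textup{(H1)}. Let $\chi_1,\chi_2:\sph\to\RR$ be continuous and linearly independent, with $\chi_1\ge0$ or $\chi_1\le0$, and write $\chi=(\chi_1,\chi_2)$. Suppose that, for all $x\in X$ and $v\in\sph$,
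\[
G_v(\rho(x,v))=G_v(\rho(\bar x,v))+\ip{x-\bar x}{\chi(v)},
\]
and that $\rho(x,v)v\in B$ whenever $\chi(v)\ne0$. Then $M(p)$ is not convex for $p=\phi(\bar x)$.
\end{lemma}

\begin{proof}
If $\chi(v)=0$, the integrand in \eqref{eq:polar} does not depend on $x$. If $\chi(v)\ne0$, then $w_v$ and $w_v'$ are positive on the interval $\rho(X,v)$. Thus $F_v\circ G_v^{-1}$ is strictly increasing and strictly convex on $G_v(\rho(X,v))$. For $x\ne x'$, the set of $v$ with $\ip{x-x'}{\chi(v)}\ne0$ is open and nonempty. It follows from \eqref{eq:polar} that $\phi$ is strictly convex, hence continuous, and that it is strictly monotone in the first coordinate.

In particular, $\phi$ takes values on both sides of $p$ on the connected set $X\setminus\{\bar x\}$. So $\phi(x')=p$ for some $x'\ne\bar x$, and strict convexity gives $\phi((\bar x+x')/2)<p$.
\end{proof}

\subsection{An extremal property of half-spaces}

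In this subsection $\xi=R\zeta$ is spherical, and its density need not be smooth. Let $\Psi(r)=\PP[\xi_1\le r]$. Since $\zeta_1$ has a positive density on $(-1,1)$,
\begin{equation}\label{eq:strict}
\Psi(r)<\Psi(r')\quad\text{whenever } 0\le r<r' \text{ and }\Psi(r)<1.
\end{equation}
We use the isoperimetric inequality of L\'evy and Schmidt (see \cite{FLM}): if a Borel subset of $\sph$ has at least the measure of a cap of geodesic radius $\vartheta>0$, then its geodesic $\eta$-neighbourhood has at least the measure of a cap of radius $\vartheta+\eta$. The resulting comparison of convex sets with half-spaces is essentially due to Landau and Shepp \cite{LS}. We prove the form that we need.

\begin{lemma}[Half-space comparison]\label{lem:LS}
Let $h>0$ with $\Psi(h)<1$, and let $K$ be closed and convex with $\PP[\xi\in K]\ge\Psi(h)$. For every nonincreasing $\beta:(0,\infty)\to[0,\infty)$,
\[
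\EE\big[\beta(R)\ind_{\{\xi\notin K\}}\big]\le\EE\big[\beta(R)\ind_{\{\xi_1>h\}}\big].
\]
\end{lemma}

\begin{proof}
The set $K$ is an intersection of half-spaces $\{\ip u\cdot\le s\}$ with $|u|=1$. By \eqref{eq:strict}, each of them has $s\ge h$. Hence
\[
D(r)=\PP[r\zeta\notin K]-\PP[r\zeta_1>h]
\]
vanishes for $r\le h$. We claim that $D(r)>0$ implies $D(r')\ge0$ for all $r'>r$.

Put $\eta(s)=\arccos(s/r')-\arccos(s/r)$ for $h\le s<r$. This positive function is increasing, since
\[
\eta'(s)=(r^2-s^2)^{-1/2}-(r'^2-s^2)^{-1/2}>0.
\]
Suppose $rv\notin K$. For one of the half-spaces above, we have $s<r$ and the angle between $u$ and $v$ is less than $\arccos(s/r)$. If $v'$ is within distance $\eta(h)\le\eta(s)$ of $v$, its angle with $u$ is less than $\arccos(s/r')$, so $r'v'\notin K$. Thus $\{v':r'v'\notin K\}$ contains the $\eta(h)$-neighbourhood of $\{v:rv\notin K\}$. The isoperimetric inequality with $\vartheta=\arccos(h/r)$ proves the claim.

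We must show that $\EE[\beta(R)D(R)]\le0$. This is clear if $D\le0$ everywhere. Otherwise let $r_0=\inf\{r:D(r)>0\}\ge h$. By the claim, $(\beta(r)-\beta(r_0))D(r)\le0$ for all $r$. Therefore
\[
\EE[\beta(R)D(R)]\le\beta(r_0)\,\EE[D(R)]=\beta(r_0)\big(\Psi(h)-\PP[\xi\in K]\big)\le0.\qedhere
\]
\end{proof}

\section{Convexity of chance constraints above and below the threshold}\label{sec:main}

\subsection{The exact threshold for arbitrary densities}

\begin{theorem}[Exact threshold for eventual convexity]\label{thm:main}
Let $G$ be a transform, $\delta\ge1$, and $p^*$ as in \eqref{eq:pstar}. For $p\in(0,1]$, the following are equivalent:
\begin{itemize}
\item[\textup{(i)}] $p\ge p^*$;
\item[\textup{(ii)}] for every $(G,\delta)$-admissible model, $M(p)$ is convex and $\phi$ is concave on $M(p)$;
\item[\textup{(iii)}] for every $(G,\delta)$-admissible model, $M(p)$ is convex.
\end{itemize}
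If $p<p^*$, then \textup{(iii)} fails for a model in which $X$ is a disc in $\RR^2$ and $g$ is scalar, continuous, and affine in $x$.
\end{theorem}

\begin{proof}
\textbf{(i) $\Rightarrow$ (ii).} We first show that $B\subset K(x)$ for every $x\in M(p)$. Suppose $z\in B\setminus K(x)$. Then $\delta z$ lies outside the closed set $\delta K(x)$, and so, by (H3), outside the closure of $\Co K(x)$. Hence there is $u$ such that $\ip uy<\delta\ip uz$ for all $y\in K(x)$. Taking $y=0$ gives $\ip uz>0$.

The half-space $H=\{\ip u\cdot\le\delta\ip uz\}$ contains both $K(x)$ and $z$. A small ball around $z$ misses $K(x)$ and carries a positive density, and at least half of this ball lies in $H$. Thus $\phi(x)<\PP[\xi\in H]\le p^*$, a contradiction.

Now let $x_0,x_1\in M(p)$ and $v\in\sph$. We have just shown that $rv\notin B$, that is, $w_v'(r)\le0$, for all $r>\min_i\rho(x_i,v)$. So Lemma~\ref{lem:ray} applies to $F_v$. Integrating over $v$ gives
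\[
\phi(x_\lambda)\ge(1-\lambda)\phi(x_0)+\lambda\phi(x_1)\ge p.
\]

\noindent\textbf{(ii) $\Rightarrow$ (iii)} is trivial.

\smallskip
\noindent\textbf{(iii) $\Rightarrow$ (i).} Let $0<p<p^*$. Choose $z_0\in B$ and $u$ with $\ip u{z_0}>0$ such that the half-space $H=\{\ip u\cdot\le\delta\ip u{z_0}\}$ has probability greater than $p$. Put $v_0=z_0/|z_0|$.

\emph{Step 1: a set of probability $p$ with $z_0$ on its boundary.} Take linear coordinates $(y_1,y')\in\RR\times\RR^{m-1}$ in which $\delta z_0=(1,0)$ and $H=\{y_1\le1\}$. For $s>0$, the ellipsoid
\[
E_s=\Big\{\frac{(y_1+s)^2}{(1+s)^2}+\frac{|y'|^2}{s^2}\le1\Big\}
\]
has $0$ in its interior and $\delta z_0$ on its boundary. Its volume tends to $0$ as $s\to0$. Every point with $y_1<1$ belongs to $E_s$ for all large $s$, so $\PP[\xi\in E_{s_1}]>p$ for some $s_1$.

Let $\rho_s$ be the radial function of $E_s$ in the original coordinates. Let $\theta:\sph\to[1/\delta,1]$ be smooth, with $\theta(v_0)=1/\delta$ and $\theta=1$ outside a cap around $v_0$. If the cap is small enough, the star-shaped set with radial function $\theta\rho_{s}$ still has probability greater than $p$ at $s=s_1$. This probability is continuous in $s$ and tends to $0$ as $s\to0$. Fix $s$ for which it equals $p$. Note that $\theta(v_0)\rho_s(v_0)v_0=z_0$.

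\emph{Step 2: perturbation inside $B$.} Choose smooth, nonzero functions $\chi_1,\chi_2\ge0$ with disjoint compact supports in the nonempty open set $\{v:\theta(v)\rho_s(v)v\in B\}$. For $x$ in a small open disc $X$ around $0\in\RR^2$, define
\[
\rho(x,v)=G_v^{-1}\big(G_v(\theta(v)\rho_s(v))+x_1\chi_1(v)+x_2\chi_2(v)\big).
\]
With $0<r_1<\inf\rho$, this is the radial function associated with
\[
g(x,rv)=r\big[G_v(\max\{r,r_1\})-G_v(\rho(x,v))\big],\qquad r\ge0,
\]
which is continuous and affine in $x$. Conditions (H1) and (H2) hold by construction.

To check (H3), let $E(x)$ be the closed star-shaped set with radial function $\rho(x,\cdot)/\theta$. By the implicit function theorem, this function tends to $\rho_s$ in $C^2(\sph)$ as $x\to0$. The boundary of $E_s$ has positive curvature, so the Hessian of its gauge at any $v\in\sph$ is positive definite on $v^\perp$. For $X$ small enough, the same holds for the gauge of $E(x)$. By homogeneity the latter Hessian annihilates $v$, so it is positive semidefinite and $E(x)$ is convex. Since $\delta^{-1}E(x)\subset K(x)\subset E(x)$, we obtain (H3).

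Finally, shrinking $X$ once more ensures that $\rho(x,v)v\in B$ on the supports of $\chi_1$ and $\chi_2$. As $\phi(0)=p$, Lemma~\ref{lem:obs} shows that $M(p)$ is not convex.
\end{proof}

Concavity of $\phi$ is a much stronger property than convexity of one level-set, and \cite[Section 4.1]{LAMR} mentions this as a source of conservatism. By the equivalence of (ii) and (iii), the two properties have the same threshold over the class. The theorem also tells us when a nontrivial threshold exists.

\begin{corollary}[Characterization of eventual convexity]
If $f>0$ on $\RR^m\setminus\{0\}$, then $p^*<1$ if and only if $B$ is bounded. In particular, $p^*<1$ for every power transform, every $\delta\ge1$, and every positive log-concave density of class $C^1$ on $\RR^m$.
\end{corollary}

\begin{proof}
Taking $u=z$ in \eqref{eq:pstar} gives $p^*\ge\PP[|\xi|\le|z|]$ for all $z\in B$. So $p^*=1$ if $B$ is unbounded. If $B\subset\{|z|\le r\}$, then $p^*\le\max_{|u|=1}\PP[\ip u\xi\le\delta r]<1$, the maximum being attained by continuity.

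Let now $f=e^{-U}$ with $U$ convex. For $z\in B$, \eqref{eq:Balpha} gives $U(z)-U(0)\le\ip z{\nabla U(z)}<m-\alpha$. The sublevel sets of $U$ are bounded because $f$ is integrable.
\end{proof}

We return to the setting of \cite{LAMR}. The first assertion below uses only the assumptions of that paper, and in particular no smoothness.

\begin{corollary}[Optimal threshold for elliptical chance constraints]\label{cor:ell}
Let $\xi$ be spherical and $\Psi(\delta t^*)<1$.
\begin{enumerate}
\item Under \textup{(a)--(c)} of Section~\ref{sec:intro}, $M(p)$ is convex for all $p\ge\max\{p_0,\Psi(\delta t^*)\}$.
\item For every $d\in(0,1)$, we have $\Psi(\delta t^*)<\bar p(d)$.
\item Let $f_R$ be $C^1$ on $(0,\infty)$, $G$ a transform independent of $v$, and $\delta\ge1$. If $t^*>0$ is the smallest number beyond which $f_R/G'$ is nonincreasing, then $p^*=\Psi(\delta t^*)$. Thus convexity fails for some admissible model at every level $p\in(0,\Psi(\delta t^*))$.
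\end{enumerate}
\end{corollary}

\begin{proof}
1. Let $x\in M(p)$ and suppose $\rho(x,v)<t^*$ for some $v$. By (c), $rv\notin\Co K(x)$ for some $r\in(0,\delta t^*)$. Separation gives a unit vector $u$ with $K(x)\subset\{\ip u\cdot\le r\}$. By \eqref{eq:strict}, $\phi(x)\le\Psi(r)<\Psi(\delta t^*)\le p$, which is impossible. Hence $M(p)\subset C$ by (a). By (b), each $F_R(\rho(\cdot,v))$ is concave on $C$, and so is $\phi=\EE[F_R(\rho(\cdot,\zeta))]$.

2. For every $r>\delta t^*$ we have $\PP[r\zeta_1>\delta t^*]>\PP[\zeta_1>d]\,\ind_{\{r>\delta t^*/d\}}$. Integrate against the law of $R$, noting that $\PP[R>\delta t^*]>0$.

3. The set $B$ is rotation invariant and $\sup_{z\in B}|z|=t^*$. Apply \eqref{eq:pstar} and Theorem~\ref{thm:main}.
\end{proof}

The counterexamples in the third assertion satisfy (a)--(c), with $C=\{x:\rho(x,\cdot)\ge t^*\}$ and $p_0=1/2$. To have all of $\RR^2$ as the decision space, extend $g$ affinely in $x$ and append the inequality $|z|\operatorname{dist}(x,X)\le0$.

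\subsection{Elliptical random vectors below the threshold}

Let $\xi=R\zeta$ be spherical and let $G$ be independent of $v$. Assume that $w=f_R/G'$ is positive and nondecreasing on $(0,t^*]$, and nonincreasing on $[t^*,\infty)$. For power transforms of order $\alpha<m$, this covers the Gaussian law, with $t^*=\sqrt{m-\alpha}$, and the Student laws with more than $-\alpha$ degrees of freedom (Example~\ref{ex:student}). Define the nonnegative, nonincreasing weight
\[
\beta(r)=\frac{w(t^*)}{w(r)}-1\quad(r<t^*),\qquad\beta(r)=0\quad(r\ge t^*),
\]
and the corrected probability function
\[
\tilde\phi(x)=\phi(x)-\EE\big[\beta(R)\ind_{\{\xi\notin K(x)\}}\big].
\]
It is finite by (H1).

\begin{theorem}[Convexity up to an explicit loss]\label{thm:below}
Let $p\in(1/2,1)$, define $h$ by $\Psi(h)=p$, and put
\begin{equation}\label{eq:Delta}
\Delta(p)=\int_h^\infty\beta(r)f_R(r)\,\PP[\zeta_1>h/r]\,dr.
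\end{equation}
For every $(G,1)$-admissible model, $\tilde\phi$ is concave on all of $X$, and
\[
M(p)\ \subset\ \Co M(p)\ \subset\ \{x:\tilde\phi(x)\ge p-\Delta(p)\}\ \subset\ M(p-\Delta(p)).
\]
Moreover, $\Delta(p)=0$ for $p\ge\Psi(t^*)$.
\end{theorem}

\begin{proof}
We have $\tilde\phi(x)=\EE[\tilde F(\rho(x,\zeta))]$, where
\[
\tilde F(r)=1-\int_r^\infty(1+\beta(s))f_R(s)\,ds.
\]
The ratio $\tilde F'(r)/G'(r)=w(\max\{r,t^*\})$ is nonnegative and nonincreasing on $(0,\infty)$. So $\tilde\phi$ is concave by Lemma~\ref{lem:ray}.

For $x\in M(p)$, Lemma~\ref{lem:LS} gives $\phi(x)-\tilde\phi(x)\le\EE[\beta(R)\ind_{\{\xi_1>h\}}]=\Delta(p)$. Together with concavity, this proves the second inclusion. The third follows from $\tilde\phi\le\phi$. Finally, $p\ge\Psi(t^*)$ implies $h\ge t^*$ by \eqref{eq:strict}, and then the integrand in \eqref{eq:Delta} vanishes.
\end{proof}

\section{Selected examples}\label{sec:ex}

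\subsection{Example with a joint linear constraint}

The counterexamples of Theorem~\ref{thm:main} are built for the purpose. The next result shows that $p^*$ is also the exact threshold of one standard model.

\begin{proposition}\label{prop:lin}
Let $b\in\RR^k$ have positive entries, let $p\in(0,1]$, and let $p^*$ be given by \eqref{eq:pstar} and \eqref{eq:Balpha} with $\alpha=-1$ and $\delta=1$. The set
\[
\{A\in\RR^{k\times m}:\ \PP[A\xi\le b]\ge p\}
\]
is convex if $p\ge p^*$. When $k\ge3m$, it is convex only if $p\ge p^*$. For $\xi\sim\mathcal N(\mu,\Sigma)$ and $\gamma=(\mu^{\sf T}\Sigma^{-1}\mu)^{1/2}$, the threshold is $p^*=\Phi\big(\gamma/2+\sqrt{m+1+\gamma^2/4}\big)$.
\end{proposition}

\begin{proof}
After rescaling the rows, all entries of $b$ equal $1$. Sufficiency follows from Theorem~\ref{thm:main} and Example~\ref{ex:gauge}, with $N_A(z)=\max_i(Az)_i$. The Gaussian formula is Example~\ref{ex:gauss}.

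Let $p<p^*$. Choose $z_0\in B$ and a linear form $\ell$ with $\ell(z_0)=1$ and $\PP[\ell(\xi)\le1]>p$. Choose linear forms $\ell_1,\dots,\ell_m$ that sum to zero and span the annihilator of $z_0$. Then $Q=\max_i\ell_i$ is nonnegative and vanishes exactly on the line $\RR z_0$. For $s,\eta>0$ and $x\in X=(0,1/2)^2$, put
\[
q_j=j\eta\,\ell-sQ\quad(j=1,2),\qquad N_x=\ell+sQ+x_1(q_1)_++x_2(q_2)_+.
\]
Since $q_1>0$ implies $q_2>0$, we have
\[
N_x=\ell+sQ+\max\{0,\ x_2q_2,\ x_1q_1+x_2q_2\}.
\]
In each of the three branches the coefficient of $Q$ is positive. So $N_x(z)=\max_i(A(x)z)_i$ for a matrix $A(x)$ with $3m$ rows that is affine in $x$. If $k>3m$, we repeat rows. It now suffices to choose $s$ and $\eta$ so that $\{x\in X:\PP[N_x(\xi)\le1]\ge p\}$ is not convex.

The probability $\PP[(\ell+sQ)(\xi)\le1]$ exceeds $p$ for some small $s=s_0$. It is less than $p$ for some large $s=s_1$, because lines are null sets. Let $\bar x=(1/4,1/4)$. As $\eta\to0$, $N_{\bar x}$ tends pointwise to $\ell+sQ$. The level set at height $1$ of a positively homogeneous function is null. Hence, for small $\eta$, the same two strict inequalities hold for $\PP[N_{\bar x}(\xi)\le1]$, and this probability is continuous in $s$. It therefore equals $p$ for some $s=s(\eta)\in[s_0,s_1]$.

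Set $\chi_j=-(q_j)_+$ on $\sph$. These functions are linearly independent, since $\chi_1\ne0$ in the direction of $z_0$, while $\chi_1=0\ne\chi_2$ in some other directions. If $\chi(v)\ne0$, then $0\le sQ(v)<2\eta\ell(v)$, and so
\[
0<\ell(v)\le N_x(v)\le(1+4\eta)\ell(v).
\]
The boundary point $z=v/N_x(v)$ thus satisfies $(1+4\eta)^{-1}\le\ell(z)\le1$ and $Q(z)\le2\eta/s_0$. For small $\eta$, all such points are close to $z_0$ and belong to $B$. In these directions $G_v(\rho(x,v))=-N_x(v)$, and in all other directions $\rho$ does not depend on $x$. Lemma~\ref{lem:obs} concludes the proof.
\end{proof}

\begin{remark}[Fewer rows]\label{rem:rows}
For a standard Gaussian vector and $k\ge6$, the smallest threshold for this model lies between
\[
\Phi\Big(\sqrt{\min\{m,\lfloor k/3\rfloor\}+1}\Big)\quad\text{and}\quad\Phi\Big(\sqrt{\min\{m,2k\}+1}\Big).
\]
For the lower bound, apply the proposition to matrices supported on their first $\min\{m,\lfloor k/3\rfloor\}$ columns. For the upper bound, apply it in a subspace of dimension $\min\{m,2k\}$ containing the rows of two given matrices.
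\end{remark}

\subsection{Examples in low dimension}

\begin{example}[Student law]\label{ex:student}
For the standard Student law with $\nu$ degrees of freedom and $\alpha<m$, formula \eqref{eq:Balpha} reads $B=\{z\ne0:(\nu+\alpha)|z|^2<\nu(m-\alpha)\}$. If $\nu\le-\alpha$, no level below $1$ guarantees convexity. If $\nu>-\alpha$, the exact threshold is
\[
p^*=\Psi\Big(\delta\sqrt{\nu(m-\alpha)/(\nu+\alpha)}\Big),
\]
where $\Psi$ is the univariate Student distribution function. For $m=2$, $\nu=4$, $\alpha=-1$ and $\delta=1$, we get $p^*=\Psi(2)\approx0.942$. Here \eqref{eq:old} equals $1-\pi^{-1}\arccos(d)(1+d^{-2})^{-2}$, whose minimum over $d$ is numerically about $0.969$. The level $0.95$ is thus covered by $p^*$ but not by \eqref{eq:old}.
\end{example}

\begin{example}[Quadratic constraint]
Let $g(x,z)=z^{\sf T}W(x)z+2\ip az+b$, with $b<0$ and $W$ positive semidefinite and matrix-convex. By \cite[Section 4.1]{LAMR}, this model is $(-3,1)$-admissible. For a centred Gaussian vector with $m=2$, that paper guarantees convexity from $\Phi(\sqrt5)\approx0.9873$ on. For $h<\sqrt5$, bounding the last factor in \eqref{eq:Delta} by its value at $r=\sqrt5$ gives
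\[
\Delta(p)\le\frac{\arccos(h/\sqrt5)}\pi\Big[\frac{5e^{-5/2}}3\Big(\frac{5^{3/2}}{h^3}-1\Big)-e^{-h^2/2}+e^{-5/2}\Big].
\]
Hence $\Co M(0.975)\subset M(0.9746)$ and $\Co M(0.95)\subset M(0.942)$, for all data $W,a,b$.
\end{example}

\subsection{Gaussian vectors in high dimension}

Let $\xi$ be standard Gaussian and fix $\alpha\le-1$. The largest factor by which convexification can increase the risk is
\[
\Gamma_m(\eps)=\sup\Big\{\frac{1-\phi(x)}\eps:\ (X,g)\text{ is $(\alpha,1)$-admissible},\ x\in\Co M(1-\eps)\Big\}\ge1.
\]
By Theorem~\ref{thm:main}, $\Gamma_m(\eps)=1$ if and only if $\eps\le1-\Phi(\sqrt{m-\alpha})=e^{-(1+o(1))m/2}$. Asymptotic convexity begins at much larger risks.

\begin{theorem}[Threshold for asymptotic convexity]\label{thm:gauss}
There is a constant $C_\alpha$ such that, for all $m\ge2$, $h\ge1$ and $\eps=1-\Phi(h)$,
\begin{equation}\label{eq:upper}
\Gamma_m(\eps)-1\le\frac{\Delta(1-\eps)}{\eps}\le C_\alpha\frac{\sqrt m}{h^2}\exp\Big(-\frac{h^4}{4(m-\alpha)}\Big).
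\end{equation}
Let moreover $m\to\infty$, $\eps_m\to0$ and $L=\log(1/\eps_m)$. Then:
\begin{enumerate}
\item $\Gamma_m(\eps_m)\to1$ if and only if $L/\sqrt m\to\infty$;
\item if $L/\sqrt m\to\infty$ and $L/m\to0$, then $\Gamma_m(\eps_m)-1=\exp\big(-(1+o(1))L^2/m\big)$.
\end{enumerate}
\end{theorem}

In the range of the second assertion, the loss $\Delta$ of Theorem~\ref{thm:below} is therefore optimal to first order in the exponent.

\begin{proof}
Write $V=\zeta_1$ and $T(a)=\PP[V>a]$. The density of $V$ is $f_V(a)=c_m(1-a^2)^{(m-3)/2}$, and $f_R(r)$ is proportional to $r^{m-1}e^{-r^2/2}$. By Stirling's formula, $c_m\sim\sqrt{m/2\pi}$ and $f_R(\sqrt{m+c})\to1/\sqrt\pi$ for fixed $c$.

\smallskip
\noindent\textbf{Upper bound.} The first inequality in \eqref{eq:upper} is Theorem~\ref{thm:below}. Let $t=\sqrt{m-\alpha}$. We may assume $h<t$, since otherwise $\Delta=0$. Below, $C$ denotes constants depending only on $\alpha$. For $a\in(0,1)$,
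\[
T(a)\le\int_a^1\frac va f_V(v)\,dv=\frac{c_m(1-a^2)^{(m-1)/2}}{(m-1)a}\le\frac C{ta}\exp\Big(-\frac{t^2a^2}2-\frac{t^2a^4}4\Big).
\]
Here we used $\log(1-a^2)\le-a^2-a^4/2$ and $t^2-(m-1)=1-\alpha$. Also $\beta(r)f_R(r)\le f_R(t)(t/r)^{1-\alpha}$. Substituting $r=t/u$ in \eqref{eq:Delta}, and then $u=1+y/h^2$, we get
\begin{align*}
\Delta(1-\eps)&\le\frac{Ct}h\,e^{-h^4/(4t^2)}\int_1^\infty u^{-1-\alpha}e^{-h^2u^2/2}\,du\\
&\le\frac{Ct}{h^3}\,e^{-h^4/(4t^2)}e^{-h^2/2}\int_0^\infty(1+y)^{-1-\alpha}e^{-y}\,dy.
\end{align*}
Since $\eps\ge e^{-h^2/2}/(2h\sqrt{2\pi})$ for $h\ge1$, this proves \eqref{eq:upper}. As $h^2\sim2L$ when $\eps_m\to0$, it also proves the ``if'' part of 1 and the upper estimate in 2.

\smallskip
\noindent\textbf{Lower bound.} Assume $L\to\infty$ and $L=o(m)$. Fix $\kappa\in(0,1)$ and put
\[
s=\max\{1,\ 2(1+2\kappa)L/\sqrt m\}.
\]
We will show that, for an absolute constant $c>0$,
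\begin{equation}\label{eq:lower}
\Gamma_m(\eps_m)-1\ge c\kappa^2\exp\big(-(1+o(1))(s^2/4+3s)\big).
\end{equation}
This completes the proof. Indeed, along a subsequence with $L=O(\sqrt m)$ the right-hand side stays bounded away from $0$, which gives the ``only if'' part of 1. In the range of 2, the exponent is $-(1+o(1))(1+2\kappa)^2L^2/m$, and $\kappa$ is arbitrary.

\emph{Step 1: the radial variable.} Let $\tau=\sqrt{m+1}$ and $Y=\tau(\tau/R-1)$, and let $\psi$ be the distribution function of $Y$. A change of variables gives, for $y>-\tau$,
\[
\psi'(y)=f_R(\tau)\,e^{-\tau^2J(1+y/\tau)},\qquad J(r)=\log r+\tfrac12(r^{-2}-1).
\]
We have $J(1)=J'(1)=0$ and $J''(1)=2$, with $J'>0$ on $(1,\infty)$ and $J''\ge2$ on $(0,1]$. Hence $\psi$ is concave on $[0,\infty)$, and $\psi''(y)\to-2ye^{-y^2}/\sqrt\pi$ locally uniformly. Moreover $\psi'(y)\le f_R(\tau)e^{-y^2}$ for $y\le0$, and $\psi(0)\to1/2$ by the central limit theorem. Write $Y_-=\max\{-Y,0\}$. For large $m$ and an absolute constant $c_0>0$, it follows that
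\begin{equation}\label{eq:psi}
\psi''\le-c_0\ \text{ on }[1/2,5],\qquad\EE\,e^{uY_-}\le1+f_R(\tau)\sqrt\pi\,e^{u^2/4}\le3e^{u^2/4}\quad(u\ge0).
\end{equation}

\emph{Step 2: the model.} Let $a_0=\sqrt{2L/m}$ and $b=ma_0/s$. For parameters $a\in(0,1)$ and $\lambda\in[0,1]$, to be chosen, set
\[
\omega_0(y)=y+\lambda\kappa\,y_+,\qquad\omega_1(y)=y+\kappa(y-1)_+,\qquad\omega_x=(1-x)\omega_0+x\omega_1.
\]
For $x\in[0,1]$ define $N_x(0)=0$ and
\[
N_x(z)=\frac{|z|}\tau+\frac{|z|}{\tau^2}\,\omega_x\Big(b\Big(\frac{z_1}{|z|}-a\Big)\Big).
\]
Both $\omega_0$ and $\omega_1$ are maxima of functions $\sigma y-\iota$ with $1\le\sigma\le1+\kappa$ and $0\le\iota\le\kappa$. So $\tau^2N_0$ and $\tau^2N_1$ are maxima of functions $\sigma bz_1+(\tau-\iota-\sigma ab)|z|$. These are convex provided that
\begin{equation}\label{eq:cvx}
(1+\kappa)ab+\kappa\le\tau.
\end{equation}
Under \eqref{eq:cvx}, the model $g(x,z)=N_x(z)-1$ is therefore $(\alpha,1)$-admissible by Example~\ref{ex:gauge}. The event $N_x(\xi)>1$ is the event $Y<\omega_x(b(V-a))$. By independence of $Y$ and $V$,
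\begin{equation}\label{eq:risk}
1-\phi(x)=\EE\,\psi\big(\omega_x(b(V-a))\big).
\end{equation}

\emph{Step 3: giving both endpoints the risk $\eps_m$.} Let $\mathcal E(a)$ be the value of \eqref{eq:risk} at $x=1$. It is continuous and nonincreasing in $a$. Put $\Lambda=f_V/T$. For $m\ge3$ the function $f_V$ is log-concave, hence so is $T$, and $T(a-y)\le T(a)e^{\Lambda(a)y}$ for $y\ge0$. The inequality $Y<\omega_1(b(V-a))$ holds when $Y\le0$ and $V>a$, and it implies $V>a-Y_-/b$. With \eqref{eq:psi}, this gives
\begin{equation}\label{eq:E}
\psi(0)T(a)\le\mathcal E(a)\le3T(a)\exp\Big(\frac{\Lambda(a)^2}{4b^2}\Big).
\end{equation}
When $a\to0$ and $ma^2\to\infty$, we have
\begin{equation}\label{eq:mills}
\Lambda(a)\sim ma,\qquad\log T(a)\sim-ma^2/2.
\end{equation}
To see this, substitute $v=a+y/(ma)$ in $T(a)=\int_a^1f_V(v)\,dv$. The ratio $f_V(v)/f_V(a)$ tends to $e^{-y}$ and is at most $e^{-y/2}$ for $m\ge6$. Hence $T(a)\sim f_V(a)/(ma)$, which gives both statements.

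Since $s^2=o(L)$, \eqref{eq:E} and \eqref{eq:mills} yield $\log\mathcal E(\theta a_0)\sim-\theta^2L$ for each fixed $\theta>0$. So for large $m$ we can choose $a$ with $\mathcal E(a)=\eps_m$, and then $a\sim a_0$. For this choice,
\[
ab\sim\frac{2L}s=\min\Big\{2L,\frac{\sqrt m}{1+2\kappa}\Big\},\qquad\frac{\Lambda(a)}b\sim s.
\]
In particular $ab\to\infty$, and \eqref{eq:cvx} holds for large $m$. Next, $\omega_0\le\omega_1$ when $\lambda=0$, and $\omega_0\ge\omega_1$ when $\lambda=1$. By continuity we can choose $\lambda$ so that $\phi(0)=\phi(1)=1-\eps_m$.

\emph{Step 4: the risk at the midpoint.} By \eqref{eq:risk},
\[
1-\phi(1/2)-\eps_m=\EE\,S(b(V-a)),\qquad S=\psi\circ\omega_{1/2}-\tfrac12\psi\circ\omega_0-\tfrac12\psi\circ\omega_1.
\]
The function $S$ vanishes on $(-\infty,0]$. It is nonnegative on $[0,\infty)$, where $\psi$ is concave. Let $I=[1/2,1]$ if $\lambda\ge1/4$, and $I=[2,5/2]$ otherwise. On $I$ we have $|\omega_0-\omega_1|\ge\kappa/8$, and both functions take values in $[1/2,5]$. By \eqref{eq:psi}, $S\ge c_1\kappa^2$ on $I$, with $c_1=c_0/512$. Since $f_V$ is nonincreasing on $[0,1]$, \eqref{eq:E} gives
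\[
\Gamma_m(\eps_m)-1\ge c_1\kappa^2\,\frac{f_V(a+3/b)}{2b\,\eps_m}\ge\frac{c_1\kappa^2}6\cdot\frac{\Lambda(a)}b\cdot\frac{f_V(a+3/b)}{f_V(a)}\cdot\exp\Big(-\frac{\Lambda(a)^2}{4b^2}\Big).
\]
Finally, since $a\to0$ and $1/b=o(a)$,
\[
\log\frac{f_V(a)}{f_V(a+3/b)}=\int_a^{a+3/b}\frac{(m-3)v}{1-v^2}\,dv\sim\frac{3ma}b\sim3s.
\]
Together with $\Lambda(a)/b\sim s\ge1$, this proves \eqref{eq:lower}.
\end{proof}

\section*{Concluding Remarks}

Generalized concavity of the radial function guarantees a convex feasible set exactly at the levels $p\ge p^*$, where $p^*$ is computed from the critical region and the probabilities of half-spaces. For Gaussian noise, the dependence of $p^*$ on the dimension cannot be removed, even for joint linear constraints. If a vanishing relative increase in risk is accepted, the required size of $\log(1/\eps)$ drops from order $m$ to anything much larger than $\sqrt m$.

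Two questions remain. For joint linear constraints with $2\le k<3m$ rows we have not found the exact threshold; Remark~\ref{rem:rows} gives only bounds. Also, Theorem~\ref{thm:below} relies on rotation invariance through Lemma~\ref{lem:LS}, and we do not know its counterpart for the general densities of Theorem~\ref{thm:main}.

\end{document}
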